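# A Square-Root Law for the Price of Unlabeled Side Information in Gaussian Coding

Claude

*Autonomous unpublished manuscript*

**Abstract — An expert who knows a bounded region containing a Gaussian mean can use the minimax code for that region. We determine the price of not being told the region. The setting is $p$ independent normal coordinates with known variance, and the experts are *unlabeled*: their regions are closed under permuting coordinates, changing their signs, and shrinking them toward zero. A single code comes within $(\kappa+o(1))\sqrt t$ nats of every such expert on every data vector, where $t\to\infty$ is the expert's parametric complexity. The bound is uniform in $p$. The constant $\kappa\ge2$ is defined by a limit and cannot be lowered. The optimal competitive complexity ratio against these experts is $1+(\kappa+o(1))/\sqrt{2p}$.**

## I. Introduction

The minimum description length (*MDL*) principle compares models by the lengths of their minimax codes. For a Gaussian mean this length is infinite until someone supplies a range for the mean, and the choice of range affects the comparison. Stine and Foster [20] proposed judging a code against experts who have been given such a range. Their experts supply an interval containing zero for each of $p$ orthogonal parameters. The best code has at most about 3.27 times the regret of the best expert, or 2.24 times if the intervals are symmetric. The analogous ratio of risks grows like $2\log p$ [5, 6]. Stine and Foster suspected that the discrepancy comes from measuring regret against the unrestricted maximum likelihood fit.

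That baseline charges even a perfectly informed expert about $p/2$ nats for noise, so a bounded ratio permits a loss of order $p$. One would prefer a code whose excess length is small compared with the expert's own parametric complexity $t$, however large $p$ may be. No such code exists if the expert may say *which* parameters are large.

We show that such a code exists when the expert may give any upper bounds on the *sorted* absolute values of the parameters. These unlabeled experts include the balls of all norms invariant under permutations and sign changes. They also include the nonconvex strong and weak $\ell_q$ balls, bounded sets of sparse vectors, and finite unions and intersections of these. For independent normal coordinates with known variance, we prove two results.

* One code is at most $\kappa\sqrt t+o(\sqrt t)$ nats longer than that of any unlabeled expert of complexity $t$, uniformly in the data and in $p$. The constant is attained when $p/\sqrt t\to\infty$ and $\log p=o(\sqrt t)$ (Theorem 1).
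* The optimal competitive complexity ratio against these experts is $1+(\kappa+o(1))/\sqrt{2p}$ as $p\to\infty$ (Theorem 2).

Section II reviews stochastic complexity and earlier work, and Section III describes the experts. Sections IV and V treat small and large parameters separately, and Section V defines $\kappa$. The two theorems follow in Sections VI and VII.

## II. Stochastic Complexity and Side Information

Let $Y\sim N(\theta,I_p)$, and write $\phi_p$ for the standard normal density on $\mathbf R^p$, with $\phi=\phi_1$. Orthogonal regression with known variance reduces to this model by sufficiency. A code is a density $q$, and its idealized length is $\log 1/q(y)$. Logarithms are natural, and $K$ denotes an absolute constant that may change from line to line.

Given a compact set $A$, the minimax code is the normalized maximum likelihood density [16, 18]
$$
q_A(y)=\frac{\max_{\theta\in A}\phi_p(y-\theta)}{C(A)},\qquad C(A)=\int\max_{\theta\in A}\phi_p(y-\theta)\,dy .
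$$
Its worst-case regret relative to $A$ is the parametric complexity $\log C(A)$. The data are unrestricted, so this is the unconditional complexity of [20]. For an interval, $C([-s,s])=1+cs$, where $c=\sqrt{2/\pi}$ throughout.

The usual remedies for an unknown $A$ renormalize over a chosen parametric family of regions [17] or introduce a luckiness function [9]. For a known $A$, Mourtada [11] determines $\log C(A)$ up to constant factors and identifies $C(A)$ with the Wills functional when $A$ is convex. Adaptation has been studied in neighboring problems. Under squared error, some estimators are asymptotically minimax over many $\ell_q$ balls at once, subject to conditions on the radii [1, 10]. For discrete sources, there are codes that adapt, or nearly adapt, to particular families of envelope classes [2, 4], and codes that are efficient for all monotone distributions [7]. Oracles that know a distribution only up to relabeling appear in [13]. We know of no earlier code that attains the minimax pointwise regret to first order for all unlabeled Gaussian classes at once.

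A simple example shows why labels must be withheld. Put $s=2\sqrt{2\log p}$, and let expert $j$ assert that $|\theta_j|\le s$ and that all other parameters vanish. Its complexity is $\frac12\log\log p+O(1)$. For large $p$ its code gives probability at least $1/4$ to the event
$$\{s/2<|y_j|\le s,\ \ |y_i|\le s/2\text{ for all }i\ne j\}.$$
These $p$ events are disjoint, so any code gives one of them probability at most $1/p$. Every code therefore loses at least $\log(p/4)$ nats to some expert on some $y$.

## III. Unlabeled Experts

Write $|\theta|_{(1)}\ge\dots\ge|\theta|_{(p)}$ for the sorted absolute values of $\theta$. A nonempty compact set $A$ is an *unlabeled expert* if, along with each $\theta$, it contains every $\theta'$ with $|\theta'|_{(k)}\le|\theta|_{(k)}$ for all $k$. Define the *price* of side information of complexity $t$ as
$$
\Delta_p(t)=\inf_q\ \sup_{A:\,\log C(A)\le t}\ \sup_y\ \log\frac{q_A(y)}{q(y)}
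=\log\int\sup_{A:\,\log C(A)\le t}q_A(y)\,dy , \tag{1}
$$
where $A$ ranges over unlabeled experts. The second equality holds because the normalized supremum equalizes the loss [18].

Let $\Theta_p=\{\theta:\theta_1\ge\dots\ge\theta_p\ge0\}$. For $\theta\in\Theta_p$, put
$$D_\theta=\{\theta':|\theta'|_{(k)}\le\theta_k\text{ for all }k\},$$
and abbreviate $q_{D_\theta}$ and $C(D_\theta)$ to $q_\theta$ and $C(\theta)$. The point of $A$ nearest to $y$ lies in some $D_\theta\subset A$. Then $C(\theta)\le C(A)$ and $q_\theta(y)\ge q_A(y)$, so only the experts $D_\theta$ matter.

Sorting absolute values is a contraction, and it follows that
$$\operatorname{dist}(y,D_\theta)^2=\sum_k(|y|_{(k)}-\theta_k)_+^2 .$$
We may thus fold the data onto $\Theta_p$ without changing (1). After folding, $q_\theta$ is proportional to
$$
\exp\Big\{-\tfrac12\sum_k(y_k-\theta_k)_+^2\Big\}. \tag{2}
$$

We need three facts about $C(\theta)$. First, $D_\theta$ contains a box, so
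$$
\sum_k\log(1+c\theta_k)\le\log C(\theta). \tag{3}
$$
Second, if $\theta_1\ge1$, then $D_\theta$ contains the signed unit vectors. Jensen's inequality gives $\log C(\theta)\ge E\max_i|Z_i|-\frac12$ for independent standard normal $Z_i$. Hence, for $t\ge2$,
$$
\theta_1\ge1\ \text{ and }\ \log C(\theta)\le t\quad\Longrightarrow\quad\log p\le Kt^2. \tag{4}
$$
Third, (2) is jointly log-concave in $(y,\theta)$. Prékopa's theorem [15] says that marginals of log-concave functions are log-concave. The integral of (2) over a fixed convex set of $y$ is therefore log-concave in $\theta$. In particular, $\log C(\theta)$ is concave on $\Theta_p$, although $D_\theta$ need not be convex.

## IV. Results for Small Parameters

We first show that bounded parameters cost much less than $\sqrt t$. Let $W\subset[0,\infty)^n$ be convex with positive volume. For $\theta\in\mathbf R^n$, let $g_\theta$ be the density on $W$ proportional to (2), with normalizing constant $Z(\theta)$.

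Fix $\theta^0$. Put $z=(y-\theta^0)_+$ and $\xi=z-Ez$, with expectations taken under $g_{\theta^0}$. The function $s\mapsto-\frac12(y_k-s)_+^2$ is concave and has a 1-Lipschitz derivative. So for every vector $v$,
$$
-\tfrac12|z|^2+\langle v,z\rangle-\tfrac12|v|^2\ \le\ -\tfrac12|(y-\theta^0-v)_+|^2\ \le\ -\tfrac12|z|^2+\langle v,z\rangle . \tag{5}
$$
The function $\log Z$ is concave, and its gradient at $\theta^0$ is $Ez$. Integrating the left inequality in (5) gives
$$
\log Ee^{\langle v,z\rangle}-\tfrac12|v|^2\le\log\frac{Z(\theta^0+v)}{Z(\theta^0)}\le\langle v,Ez\rangle .
$$
Comparing the outer terms gives the first bound below. The second follows by applying Jensen's inequality to the left term and then using the right inequality in (5):
$$
Ee^{\langle v,\xi\rangle}\le e^{|v|^2/2},\qquad g_{\theta^0+v}\le g_{\theta^0}\,e^{\langle v,\xi\rangle+|v|^2/2}. \tag{6}
$$
This route from log-concavity to concentration is in the spirit of [3].

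Now let $t\ge2$, and suppose that
$$
3\ge\theta_1\ge\dots\ge\theta_n\ge0,\qquad\sum_k\theta_k\le3t. \tag{7}
$$
Set $\delta=t^{-1/3}$. Round each $\theta_k$ down to the grid $\{(i\delta)^2:i\ge0\}$, call the result $\theta^0$, and put $v=\theta-\theta^0$. Let $I_i$ be the interval of indices rounded to $(i\delta)^2$. There are at most $K/\delta$ levels, and $|I_i|\le3t/\delta^2$ for $i\ge1$. Hence there are at most $\exp(K\delta^{-1}\log t)$ possible $\theta^0$.

On $I_i$ the sequence $v_k$ is nonincreasing and lies in $[0,h_i)$, where $h_i=(2i+1)\delta^2$. We have $h_iv_k\le9\delta^2\theta_k$: for $i=0$ use $v_k=\theta_k$, and for $i\ge1$ use $h_i^2\le9i^2\delta^4$. Therefore
$$
|v|^2\le\sum_ih_i\sum_{k\in I_i}v_k\le27\delta^2t .
$$
Define
$$U_i=\max_J\Big\{h_i\sum_{k\in J}\xi_k-h_i^2|J|\Big\},$$
where $J$ ranges over the initial segments of $I_i$, including the empty one. These variables depend on $\theta$ only through $\theta^0$. Each set $\{k\in I_i:v_k>u\}$ is an initial segment. Averaging over $u\in[0,h_i]$ gives
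$$
\langle v,\xi\rangle\le\sum_iU_i+\sum_ih_i\sum_{k\in I_i}v_k\le\sum_iU_i+27\delta^2t .
$$
Bound each maximum by a sum and apply the first part of (6):
$$
Ee^{\sum_iU_i}\le\prod_i\sum_{j\ge0}e^{-h_i^2j/2}\le(1+2\delta^{-4})^{K/\delta}.
$$
The second part of (6) now bounds the integral of $\sup g_\theta$ over all $\theta$ that share a rounding. Summing over the roundings proves the following.

**Lemma 1** *For every $n$, every convex $W\subset[0,\infty)^n$ of positive volume, and every $t\ge2$,*
$$\log\int_W\sup_\theta g_\theta(y)\,dy\le Kt^{1/3}\log t,$$
*where the supremum is over all $\theta$ satisfying (7).*

## V. Results for Large Parameters

When the parameters are far above the noise level, $q_\theta$ is nearly uniform on $D_\theta$, and the problem becomes one about volumes. For a sequence $0<x_1\le\dots\le x_n$, let
$$
V(x)=\operatorname{vol}\{w:\ 0\le w_1\le\dots\le w_n,\ \ w_i\le x_i\text{ for all }i\}.
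$$
This is the volume of the Pitman–Stanley polytope [14]. We use the formula $V(1,2,\dots,n)=(n+1)^{n-1}/n!$ from that paper. Let $\omega$ be the measure with density $1/V(x)$ on sequences of all lengths, with unit mass on the empty sequence. It is invariant under rescaling of $x$.

The *slopes* $\mu_1\le\dots\le\mu_n$ of $x$ are the increments of the greatest convex minorant of the points $(0,0),(1,x_1),\dots,(n,x_n)$. They satisfy
$$\mu_1\ge x_1/n,\qquad \mu_i\le x_i,\qquad x_n=\sum_i\mu_i .$$

Suppose exactly $k$ slopes are smaller than $s$. *Cutting at $s$* replaces $x$ by
$$x'=(x_1,\dots,x_k),\qquad x''=(x_{k+1}-x_k,\dots,x_n-x_k).$$
This is a volume-preserving bijection onto the pairs in which $x'$ has slopes below $s$ and $x''$ has slopes at least $s$. Imposing the extra constraint $w_{k+1}\ge x_k$ shows that
$$
V(x)\ge V(x')V(x''). \tag{8}
$$
So under cutting, $\omega$ is dominated by the product of its restrictions to the slope ranges.

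Let $\Omega_n^L$ be the $\omega$-measure of the sequences of length $n$ with all slopes in $[1,e^L)$. The main estimate of this section is
$$
\Omega_n^1\le\exp(Kn^{2/5}). \tag{9}
$$
All that matters later is that the exponent is below $1/2$. To prove (9), we bound $V$ from below in terms of the slopes and then integrate.

Consider first a convex sequence whose $s$ increments $1\le\mu_1\le\dots\le\mu_s$ satisfy $\mu_s-\mu_1\le\delta$. Writing the increments of $w$ as $\mu_iu_i$ gives
$$
V=\Big(\prod_i\mu_i\Big)\operatorname{vol}\Big\{u\ge0:\ \sum_{i\le k}\mu_i(u_i-1)\le0\text{ for all }k\Big\}. \tag{10}
$$
Put $h=2\sqrt{s\log(2s+2)}$ and $r=\min(s,\lceil2\delta h\rceil)$. Require that $u_i\le1/2$ for $i\le r$, and that $S_k=\sum_{r<i\le k}(u_i-1)$ lie in $[-h,0]$ for $k>r$. Summation by parts gives
$$
\sum_{r<i\le k}\mu_i(u_i-1)=\mu_kS_k-\sum_{r<i<k}(\mu_{i+1}-\mu_i)S_i\le\delta h\le r/2 .
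$$
The first $r$ terms sum to at most $-r/2$, so these $u$ belong to the set in (10).

The constraints $S_k\le0$ define a region in the last $s'=s-r$ coordinates. Its volume is
$$(s'+1)^{s'-1}/s'!\ \ge\ e^{s'}(s+1)^{-3/2}.$$
On this region, the joint density of independent unit exponentials is at least $e^{-s'}$. For such variables $Ee^{-a(u_i-1)}\le e^{a^2/2}$ when $a\ge0$, so Doob's inequality gives $P(\min_kS_k<-h)\le(2s+2)^{-2}$. Imposing $S_k\ge-h$ thus removes less than half of the volume, and
$$
V\ge\tfrac12(2e)^{-r}(s+1)^{-3/2}\,e^s\prod_i\mu_i . \tag{11}
$$

Now take any $x$ of length $n\ge1$ with slopes in $[1,e)$. Replacing $x$ by its convex minorant can only decrease $V$. Cut $[1,e)$ into $N=\lceil n^{1/3}\rceil$ equal parts, so that $\delta\le2/N$, and apply (8) and (11). The lengths $s$ of the pieces satisfy $\sum\sqrt s\le\sqrt{nN}$. The total logarithmic loss is at most $Kn^{1/3}\log(2n+2)$, and hence
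$$
V(x)\ge\exp(n-Kn^{2/5})\prod_i\mu_i . \tag{12}
$$

To integrate, we decompose the minorant into its edges, as in [8]. Consider an edge with $s$ steps and slope $\mu$. Its increments lie on a simplex with sum $s\mu$. By Spitzer's cyclic lemma [19], almost surely exactly one of their $s$ cyclic rotations stays above the chord. The edge therefore has volume element
$$
\frac1s\,\frac{(s\mu)^{s-1}}{(s-1)!}\,d(s\mu)=\frac{(s\mu)^s}{s!}\,\frac{d\mu}{\mu}.
$$
The edges are arranged in order of slope, so they may be treated as an unordered collection. Integrating over sequences with slopes in $[1,e)$, we obtain for $a>0$
$$
\sum_ne^{-an}\int\frac{e^{-n}\,dx}{\prod_i\mu_i}=\exp\Big\{\sum_{s\ge1}\frac{s^se^{-s}}{s!}e^{-as}\Big\}\le\exp\sqrt{\pi/a},
$$
because $s^se^{-s}/s!\le s^{-1/2}$. Taking $a=n^{-2/3}$ bounds the $n$th integral by $\exp(Kn^{1/3})$. Together with (12), this proves (9).

We can now define the constant. For integers $L\ge1$ and $a>0$, put
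$$
P_L(a)=\frac1L\log\sum_{n\ge0}e^{-an}\Omega_n^L .
$$
By (8) and scale invariance, $LP_L(a)$ is subadditive in $L$. So $P_L\le P_1$, and $P_L$ converges to $P=\inf_LP_L$. By (9),
$$
P_1(a)\le\log\Big(1+\frac{\exp(Ka^{-2/3})}{e^{a/2}-1}\Big),
$$
which is integrable on $(0,\infty)$. Define
$$
\alpha=\int_0^\infty P(a)\,da,\qquad\kappa=2\sqrt\alpha . \tag{13}
$$
Dominated convergence gives $\alpha_L:=\int P_L\to\alpha$.

A sequence with $n\le L^2$ entries in $[L^2,e^L)$ has slopes in $[1,e^L)$, and $V(x)\le\prod_i x_i$. Thus $\Omega_n^L\ge(L-2\log L)^n/n!$ for $n\le L^2$. It follows that $P(a)\ge e^{-a}$, so $2\le\kappa<\infty$.

The next step is an upper bound in terms of $\kappa$. For $0\le\tau\le t$, let $\mathcal X(t,\tau)$ be the set of sequences of length at most $t+1$ whose slopes are at least $t^{-5}$ and satisfy
$$\sum_i\log_+\frac{\mu_i}{2t^2}\le\tau .$$
Fix $L$. The slopes below $2t^2e^L$ can be cut into $O(L+\log t)$ ranges of ratio $e$. By (9), these contribute $O((L+\log t)t^{2/5})$ to $\log\omega(\mathcal X(t,\tau))$.

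Cut the remaining slopes at the points $2t^2e^{jL}$, $j\ge1$. The lengths $n_j$ of the pieces satisfy $\sum_jjLn_j\le\tau$. Since $P_L$ is decreasing, these pieces contribute at most
$$
\varepsilon\tau+\sum_{j\ge1}LP_L(\varepsilon jL)\le\varepsilon\tau+\alpha_L/\varepsilon
$$
for any $\varepsilon>0$. The infimum over $\varepsilon$ is $2\sqrt{\alpha_L\tau}$. Letting $L$ grow slowly with $t$ gives part (a) of Lemma 2 below.

For a matching lower bound, put $\Lambda=L+2\log L$ and
$$
G(a)=\frac1\Lambda\log\sum_{n\le L^2}e^{-an}\Omega_n^L .
$$
The terms with $n>L^2$ sum to at most $\exp\{-aL^2/2+LP_1(a/2)\}$, which tends to zero. So $G(a)\to P(a)$ as $L\to\infty$. By Fatou's lemma, we can fix $L$ so that $\beta=\int_0^\infty G$ exceeds any given number below $\alpha$. For this $L$, the function $G$ and its first two derivatives are $O(e^{-a})$.

Call a sequence with at most $L^2$ entries and slopes in $[1,e^L)$ a *group*. Its entries lie in $[1,e^\Lambda)$. Take groups numbered $j=1,2,\dots$, almost all empty. Multiply group $j$ by $e^{(j-1)\Lambda}$ and list all the entries in order. The groups can be recovered from the resulting sequence $x$. Dropping the order constraints between groups shows that $V(x)$ is at most the product of the volumes of the rescaled groups. The sequences with group sizes $(n_j)$ therefore have $\omega$-measure at least $\prod_j\Omega_{n_j}^L$. They also satisfy
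$$\sum_i\log x_i\le H:=\sum_jj\Lambda n_j .$$

Let the $n_j\le L^2$ be independent, with probabilities proportional to $e^{-a_jn}\Omega_n^L$, where $a_j=\varepsilon j\Lambda$. An event $\mathcal E$ concerning the sizes corresponds to a set of sequences with $\omega$-measure at least
$$
\exp\Big\{\sum_j\Lambda G(a_j)\Big\}\;E\big[e^{\varepsilon H}1_{\mathcal E}\big].
$$
We have $En_j=-\Lambda G'(a_j)$ and $\operatorname{Var}n_j=\Lambda G''(a_j)$. As $\varepsilon\to0$, Riemann sums give
$$
\varepsilon\sum_j\Lambda G(a_j)\to\beta,\qquad\varepsilon^2EH\to-\int_0^\infty aG'(a)\,da=\beta,
$$
together with $\operatorname{Var}H=O(\varepsilon^{-3})$ and $E\sum_jn_j=O(1/\varepsilon)$.

Fix a small $\gamma>0$ and take $\varepsilon^2=(1+\gamma)\beta/t$. For large $t$, with probability at least $1/2$, both $|\varepsilon^2H-\beta|\le\gamma\beta$ and $\sum_jn_j=O(\sqrt t)$. On this event $H\le t$, and the corresponding sequences have log measure at least $(2-\gamma-o(1))\beta/\varepsilon$. We have proved both parts of the following lemma.

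**Lemma 2** *(a) As $t\to\infty$, uniformly in $0\le\tau\le t$,*
$$\log\omega(\mathcal X(t,\tau))\le\kappa\sqrt\tau+o(\sqrt t).$$
*(b) For each $\kappa'<\kappa$ and all large $t$, there is a set $\mathcal X$ with $\log\omega(\mathcal X)\ge\kappa'\sqrt t$ whose members have length $O(\sqrt t)$, entries at least 1, and $\sum_i\log x_i\le t$.*

## VI. The Price of Side Information

We now combine the two lemmas. For use in Section VII, we track the large parameters separately by defining
$$
\mathcal T(t,\tau)=\{\theta\in\Theta_p:\ \log C(\theta)\le t,\ \ \log C(\theta/t^2)\le\tau\}.
$$
We will show that for $t\ge2$ and $0\le\tau\le t$,
$$
\log\int\sup_{\theta\in\mathcal T(t,\tau)}q_\theta(y)\,dy\le\kappa\sqrt\tau+r_0(t), \tag{14}
$$
where $r_0(t)=o(\sqrt t)$ does not depend on $p$ or $\tau$. It suffices to treat large $t$. The left side is at most $\Delta_p(t)$, which increases with $t$ and equals the left side when $\tau=t$. In particular, $r_0$ can be taken bounded on bounded sets.

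Note that $s\le3\log(1+cs)$ on $[0,3]$ and that $\log(1+3c)>1$. If every $\theta\in\mathcal T(t,\tau)$ has $\theta_1<1$, then (3) implies (7), and Lemma 1 gives (14). Otherwise (4) gives $\log p\le Kt^2$, which we assume from now on. Put $m=\min(p,\lceil t\rceil)$. By (3), the remaining parameters $(\theta_{m+1},\dots,\theta_p)$ satisfy (7).

Call a pair $(y,\theta)$ *close* if $|y|_{(k)}\le\theta_k+t^2$ for every $k$. We first dispose of the pairs that are not close. Let $\lambda=K_1t^2$ for a large constant $K_1$, and define
$$
\psi(u)=\sup_{s\ge0}\ \phi((u-s)_+)\,(1+cs)^{-\lambda},\qquad u\ge0 .
$$
Let $\psi_1(u)$ be the same supremum restricted to $s<u-t^2$, or zero if there is no such $s$.

For $s\le u\le\sqrt\lambda/2$, concavity of the logarithm gives $su\le\lambda\log(1+cs)$. So $\psi(u)=\phi(u)$ for $u\le\sqrt\lambda/2$. For all $u$, separating $s\le u/2$ from $s>u/2$ gives
$$
\psi(u)\le\phi(u/2)+(1+cu/2)^{-\lambda},\qquad\psi_1(u)\le e^{-t^4/4}\big\{e^{-u^2/16}+(1+cu/2)^{-2}\big\}.
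$$
Hence $\int\psi(|u|)\,du\le1+Ke^{-\lambda/32}\le1+1/p$ if $K_1$ is large enough, and $\int\psi_1(|u|)\,du\le Ke^{-t^4/4}$. By (3) and $C(\theta)\ge1$, a pair that is not close satisfies
$$
q_\theta(y)\le e^{\lambda t}\sum_i\psi_1(|y_i|)\prod_{j\ne i}\psi(|y_j|).
$$
The integral of the right side is at most $Kp\exp(K_1t^3-t^4/4)$, which tends to zero.

For close pairs we fold the data onto $\Theta_p$ and separate the top $m$ coordinates from the rest. Let $\eta=t^{-3}$, and let $b$ be the least multiple of $\eta$ that exceeds $y_{m+1}$. Since $y_{m+1}\le t^2+3$, there are at most $2t^5$ values of $b$. If $m=p$, take $b=0$ and omit the second factor in (15) below.

Write (2) as $f^{\rm top}_\theta f^{\rm bot}_\theta$, where the first factor contains the terms with $k\le m$. Let $Z^{\rm top}_\theta$ be the integral of the first factor over $\{y_1\ge\dots\ge y_m\ge b\}$. Let $Z^{\rm bot}_\theta$ be the integral of the second over
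$$W_b=\{b\ge y_{m+1}\ge\dots\ge y_p\ge0\}.$$
The product of these two regions lies in $\Theta_p$, so
$$
q_\theta(y)\le\frac{f^{\rm top}_\theta(y)}{Z^{\rm top}_\theta}\cdot\frac{f^{\rm bot}_\theta(y)}{Z^{\rm bot}_\theta}. \tag{15}
$$
The second factor is a density of the form in Lemma 1, with $W=W_b$.

For the first factor, put $x_i=y_{m+1-i}-b+2\eta$, so that $x_1\ge\eta$. If $w$ lies in the polytope defining $V(x)$, then $(b+w_m,\dots,b+w_1)$ lies in the top region, and its $k$th coordinate is at most $y_k+2\eta$. The function $f^{\rm top}_\theta$ is decreasing in each coordinate. Since the pair is close, its value at this point is at least
$$
f^{\rm top}_\theta(y)\exp\{-m(2\eta t^2+2\eta^2)\}\ge e^{-4}f^{\rm top}_\theta(y).
$$
The first factor in (15) is therefore at most $e^4/V(x)$, a bound that is free of $\theta$.

The slopes of $x$ are at least $\eta/m\ge t^{-5}$. Closeness also gives
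$$\frac{\mu_i}{2t^2}\le \frac{x_i}{2t^2}\le1+\frac{c\,\theta_{m+1-i}}{t^2}.$$
Applying (3) to $\theta/t^2$ shows that $x\in\mathcal X(t,\tau)$. Summing over $b$, the close pairs contribute at most
$$
2t^5e^4\,\omega(\mathcal X(t,\tau))\exp(Kt^{1/3}\log t)
$$
to the integral. Lemma 2(a) now yields (14).

Taking $\tau=t$ gives $\Delta_p(t)\le\kappa\sqrt t+r_0(t)$. To obtain one code for all $t$, let $q^{(j)}$ attain (1) at $t=j$, and put
$$
q^*=\sum_{j\ge2}\frac{q^{(j)}}{j(j-1)} . \tag{16}
$$
The mixing costs at most $2\log(t+2)$ further nats against an expert of complexity $t$.

For the converse, suppose that $p/\sqrt t\to\infty$ and $\log p=o(\sqrt t)$. Take $\mathcal X$ from Lemma 2(b), and put $B=pt$. To $x\in\mathcal X$ of length $n$, associate the expert
$$\theta=(Bx_n,\dots,Bx_1,0,\dots,0).$$
Let $D\subset\mathbf R^n$ be the region given by its $n$ nonzero bounds, so that $\operatorname{vol}D=2^nn!\,V(Bx)$. The $r$-neighborhood of $D$ lies in $(1+r/B)D$. Since $n/B\to0$,
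$$
\int_{\mathbf R^n}e^{-\operatorname{dist}(y,D)^2/2}\,dy\le\operatorname{vol}D\int_0^\infty(1+r/B)^n\,re^{-r^2/2}\,dr\le2\operatorname{vol}D .
$$
Summing over the possible supports gives
$$
C(\theta)\le2(2\pi)^{-n/2}N_nV(Bx),\qquad N_n=\binom pn2^nn! .
$$
Using $V(x)\le\prod_ix_i$, we get $\log C(\theta)\le t+O(n\log(pt))=t+o(t)$.

Consider the data vectors in which $n$ coordinates equal $\pm Bx_1,\dots,\pm Bx_n$, in any of the $N_n$ signed placements. Let the remaining coordinates $y'$ be less than $B$ in absolute value. On these vectors,
$$
q_\theta(y)\ge\frac{\phi_{p-n}(y')}{2N_nV(Bx)} . \tag{17}
$$
The vector $y$ determines $x$. Integrating over $y'$, the placements and $x\in\mathcal X$ gives
$$\Delta_p(t+o(t))\ge\log\omega(\mathcal X)-\log4\ge\kappa'\sqrt t-\log4$$
for each $\kappa'<\kappa$. This completes the proof of the main result.

**Theorem 1** *Let $Y\sim N(\theta,I_p)$, and let $\kappa\in[2,\infty)$ be defined by (13). There is a function $r(t)=o(\sqrt t)$, bounded on bounded sets and independent of $p$, such that the code (16) satisfies*
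$$
\log\frac1{q^*(y)}\le\log\frac1{q_A(y)}+\kappa\sqrt t+r(t),\qquad t=\log C(A),
$$
*for every $p$, every unlabeled expert $A$, and every $y\in\mathbf R^p$. The constant $\kappa$ is optimal: if $t\to\infty$, $p/\sqrt t\to\infty$ and $\log p=o(\sqrt t)$, then*
$$\Delta_p(t)=(\kappa+o(1))\sqrt t .$$

## VII. The Competitive Complexity Ratio

We return to the criterion of [20]. The regret of a code against the unrestricted fit is $R(y,q)=\log\{(2\pi)^{-p/2}/q(y)\}$. The best unlabeled expert has regret
$$
R^*(y)=\inf_{\theta\in\Theta_p}\Big\{\log C(\theta)+\tfrac12\operatorname{dist}(y,D_\theta)^2\Big\}\ge0 .
$$
Let $\rho_p$ be the infimum of those $\rho$ for which some code has $R(y,q)\le\rho R^*(y)$ for all $y$. As in [20], such a code exists exactly when
$$
\Phi(\rho)=(2\pi)^{-p/2}\int e^{-\rho R^*(y)}\,dy\le1 .
$$
Write $\rho=1+\varepsilon$, with $\varepsilon$ a positive constant multiple of $p^{-1/2}$.

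For a lower bound, use the construction behind (17) with $t=p/2$. The expert chosen there has regret at most $t+o(t)+|y'|^2/2$. The integrand of $\Phi$ is thus at least the right side of (17) multiplied by $\exp\{-\varepsilon(t+o(t)+|y'|^2/2)\}$. The integral of $\phi_{p-n}(y')e^{-\varepsilon|y'|^2/2}$ over the allowed $y'$ is at least $\frac12e^{-\varepsilon p/2}$. Hence
$$
\log\Phi(\rho)\ge\kappa'\sqrt{p/2}-\varepsilon p\,(1+o(1))-\log4 .
$$
For large $p$, this is positive whenever $\varepsilon\sqrt{2p}$ is a constant below $\kappa'$.

For an upper bound, rescale both $y$ and $\theta$ by $\sqrt\rho$. This gives
$$
\Phi(\rho)=\rho^{-p/2}\int\sup_\theta q_\theta(y)\,e^{-d(\theta)}\,dy,\qquad d(\theta)=\rho\log C(\theta/\sqrt\rho)-\log C(\theta).
$$
The function $\ell(s)=\log C(s\theta)$ is concave and nondecreasing, with $\ell(0)=0$. So $d(\theta)\ge0$, and by (14) the experts with $\ell(1)\le2$ contribute $O(1)$ to the integral.

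For each other expert, put $t=\lceil\ell(1)\rceil$ and $\tau=\lceil\ell(t^{-2})\rceil$, so that $\theta\in\mathcal T(t,\tau)$. Concavity on $[t^{-2},1]$ and the bound $1-\rho^{-1/2}\le\varepsilon/2$ give
$$
\ell(\rho^{-1/2})\ge\ell(1)-\tfrac23\varepsilon\{\ell(1)-\ell(t^{-2})\}.
$$
For $\varepsilon\le1/8$, it follows that
$$
d(\theta)\ge\tfrac14\varepsilon\,\ell(1)+\tfrac34\varepsilon\,\ell(t^{-2})\ge\varepsilon\tau+\tfrac14\varepsilon(t-\tau)-\varepsilon .
$$

Fix $\gamma>0$ and put $u=t-\tau$. In (14) we have $r_0(t)\le\gamma\sqrt\tau+\gamma\sqrt u+O(1)$, with a constant depending on $\gamma$. Summing over the integers $\tau,u\ge0$ gives
$$
\rho^{p/2}\Phi(\rho)\le O(1)\sum_\tau e^{(\kappa+\gamma)\sqrt\tau-\varepsilon\tau}\sum_ue^{\gamma\sqrt u-\varepsilon u/4}
\le O(\varepsilon^{-4})\exp\Big\{\frac{(\kappa+\gamma)^2+4\gamma^2}{4\varepsilon}\Big\}.
$$
Since $\gamma$ is arbitrary,
$$\log\Phi(\rho)\le-\frac{\varepsilon p}2+\frac{\kappa^2}{4\varepsilon}+o(\sqrt p).$$
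For large $p$, this is negative whenever $\varepsilon\sqrt{2p}$ is a constant above $\kappa$. The two bounds together give the second result.

**Theorem 2** *For $Y\sim N(\theta,I_p)$, the minimax competitive complexity ratio against all unlabeled experts is*
$$
\rho_p=1+\frac{\kappa+o(1)}{\sqrt{2p}}\qquad(p\to\infty),
$$
*where $\kappa$ is the constant of Theorem 1.*

## VIII. Discussion

The first consequence concerns the ambiguity of *MDL*. In the orthogonal Gaussian problem, one need not choose a radius, a norm or a sparsity level. By Theorem 1, the worst-case regret of $q^*$ relative to any unlabeled region is $1+O(t^{-1/2})$ times the minimax regret $t\ge1$ for that region. This holds even when $t$ is tiny compared with $p$.

The results also bear on the contrast between regret and risk raised in [20]. The example in Section II supports the explanation suggested there: once the maximum likelihood baseline is removed, labeled experts impose a cost of order $\log p$ in coding, as they do in estimation. Theorem 1 shows that this cost comes from the labels. An unlabeled expert pays for locating its own large parameters, and the remaining price has a bound free of $p$.

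The proof also identifies the costly side information. By Lemma 1, experts whose parameters are bounded by 3 cost only $O(t^{1/3}\log t)$. The lower bound uses on the order of $\sqrt t$ parameters spread over as many orders of magnitude. A square root arises from integer partitions in much the same way in the coding of patterns [12]. Here the relative positions of nearby magnitudes also affect the constant, through $V$.

Several questions remain. We have no closed form for $\kappa$ and no efficient algorithm for the code (16). The lower bounds use nonconvex experts, so they do not settle the price against norm balls alone. The theorems also leave open unknown variance and correlated predictors.
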